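\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tML}{\widehat\theta^{\mathrm{ML}}}
\newcommand{\tIML}{\widehat\theta^{\mathrm{IML}}}

\title{How often iterative classification/estimation finds the maximum likelihood solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to estimate a parameter from $N$ sensors, some of them faulty, is to alternate between labelling the sensors and refitting the parameter. We study how often this iteration returns the exact maximizer of the joint likelihood, as $N\to\infty$ with the dimension $n$ of the parameter fixed. In the scalar model of Fagnani, Fosson, and Ravazzi the probability tends to $\sqrt{1-\rho}$, where $\rho\in(0,1)$ is an explicit function of the noise law.

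Our main result concerns linear measurements with independent standard Gaussian regressors and the same noise. For every $\rho$, the probability is then exponentially small in $n$, even if the iteration starts at the true parameter, and a lower bound of the same form holds. We also count the local optima near a nondegenerate population optimum, for a class of piecewise quadratic objectives which includes $k$-means with regular densities. Their number has a limit law. Under this law it is typically exponential in the trace of the Jacobian of the population iteration, provided the spectral radius stays away from one.
\end{abstract}

\section{Introduction}
A network of cheap sensors usually contains some which do not work properly, and it is seldom known which ones. Estimating the measured quantity and classifying the sensors are then two halves of one problem. Given the labels, the estimate is a weighted average. Given the estimate, a label is obtained by comparing a residual with a threshold.

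Many algorithms alternate between these two operations. Lloyd's method for $k$-means \cite{Lloyd} and classification EM \cite{CG} are centralized examples. For sensor networks the joint problem is studied in \cite{CFSZ} and by Fagnani, Fosson, and Ravazzi \cite{FFR}, whose work is our starting point. In their model sensor $i$ reads $y_i=\theta^\star+\omega_i^\star\eta_i$, where the noise level $\omega_i^\star$ is either small or large. Their target is the pair, formed by a parameter and a labelling, which maximizes the joint likelihood. They consider the alternating iteration, called IML, and a distributed input driven algorithm, called IA. They prove that IA converges to a local maximum, and that all local maxima approach $\theta^\star$ as the network grows.

This leaves open whether such iterations actually reach their target. The usual intuition is that they do, once the sample is large and the starting point is good. For smooth likelihoods this is correct: a nondegenerate population maximum has exactly one empirical local maximum nearby, with high probability \cite{MBM}. With hard labels, the available guarantees control the statistical error of the global optimizer \cite{Pollard} or of the iterates \cite{LZ}. They do not say whether the two coincide.

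Known obstructions are of a different kind. Spurious optima of the population $k$-means objective are described in \cite{QZC}. Lederman et al.\ \cite{Led} show that nearly every partition is a fixed point of Lloyd's method when the noise is large and the dimension far exceeds the sample size. Kac--Rice methods for smooth empirical risks are developed in \cite{AMS}. Closest to the mechanism studied here are two one-dimensional results. Rosinberg, Tarjus, and P\'erez-Reche \cite{RTP} found that the mean number of metastable states of the mean-field random field Ising model has a finite limit. Our formula for the mean number of local maxima is a multidimensional analogue of theirs. Vysotsky \cite[Lemma 2]{Vys} obtained, for sticky particles, close relatives of the scalar identities in Appendix \ref{appC}.

We show that the usual intuition fails in the most favorable situation: the population objective has a single critical point, the sample is arbitrarily large, and the starting point is consistent. In the scalar model of \cite{FFR}, IML succeeds with limiting probability exactly $\sqrt{1-\rho}$ (Theorem \ref{thm:scalar}). With an $n$-dimensional parameter and Gaussian regressors, the limiting probability is exponentially small in $n$ (Theorem \ref{thm:main}). Under regularity assumptions which also cover $k$-means, we bound the typical number of local maxima from both sides, with constants free of the dimension (Theorem \ref{thm:count}). In all these statements $N\to\infty$ first.

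The proofs use a description of the likelihood at distance $1/N$ from a local maximum, where it is governed by a Poisson process of hyperplanes (Theorem \ref{thm:limit}). Two further arguments are needed. First, a long orbit of IML could in principle test all the borderline sensors, and we prove that it leaves a fixed fraction of them untouched. Second, we show that a small random perturbation of the thresholds moves the optimum among many different local maxima.

Section \ref{sec:not} fixes notation and Section \ref{sec:model} describes the problem. The results are stated in Section \ref{sec:res}. Section \ref{sec:ex} checks their assumptions in examples, and Section \ref{sec:concl} lists some open questions. The proofs of the theorems are collected in the Appendix.

\section{Notation and probabilistic preliminaries}\label{sec:not}
We write $|\cdot|$ for the Euclidean norm and for cardinality, $\Ball(x,r)$ for a closed ball, and $\gamma_n$ for the standard Gaussian measure on $\R^n$. For a finite index set $T$ we put $a_T=\sum_{j\in T}a_j$, and likewise for other indexed quantities. The phrase ``with high probability'' and the symbols $o_\P$, $O_\P$ refer to $N\to\infty$ with everything else fixed.

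Finite point sets converge if their cardinality is eventually that of the limit and their points converge after relabelling. A \emph{configuration} is a collection of points $(t,a)\in[0,\infty)\times\R^n$ with finitely many in each window $Q_R=\{t\le R(1+|a|)\}$. Configurations converge if their restrictions to $Q_R$ converge whenever the limit has no point with $t=R(1+|a|)$.

We use four classical facts.
\begin{itemize}
\item \emph{Mecke's formula} \cite{LP}. If $\Pi$ is a Poisson process with diffuse intensity $\mu$ and $F\ge0$, then $\E\sum_{T\subset\Pi,|T|=k}F(T,\Pi\setminus T)=\frac1{k!}\int\E F(\{z_1,\dots,z_k\},\Pi)\,d\mu^k$.
\item \emph{Rosenthal's inequality} \cite{Ros}. For centered i.i.d.\ $X_i$ and $q\ge2$, we have $\E|\sum_{i\le N}X_i|^q\le C_q[(N\E|X_1|^2)^{q/2}+N\E|X_1|^q]$.
\item \emph{Esseen's inequality} \cite{Ess}. If $X_i\in\R^n$ are i.i.d.\ and $|\E e^{\mathrm i\xi\cdot X_1}|\le1-c|\xi|^2$ for $|\xi|\le c$, then $\P(|\sum_{i\le N}X_i-v|\le r)\le C(c,n)r^nN^{-n/2}$ for all $v$ and all $r\ge1$.
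\item \emph{\v Sid\'ak's inequality} \cite{Sid}. For a centered Gaussian vector, $\P(|X_j|\le c_j\ \forall j)\ge\prod_j\P(|X_j|\le c_j)$.
\end{itemize}

\section{Joint estimation and classification}\label{sec:model}
\subsection{The model}
Sensor $i\in\{1,\dots,N\}$ knows a vector $h_i\in\R^n$ and measures
\[
y_i=h_i\cdot\theta^\star+e_i,\qquad e_i=\omega_i^\star\eta_i .
\]
The $\eta_i$ are standard normal. The level $\omega_i^\star$ equals $\beta$ with probability $p\in(0,1)$ and $\alpha$ otherwise, where $0<\alpha<\beta$. All variables are independent. We consider two cases:
\begin{itemize}
\item the \emph{scalar model} of \cite{FFR}, in which $n=1$ and $h_i=1$;
\item the \emph{Gaussian design}, in which the $h_i$ have law $\gamma_n$.
\end{itemize}
We always assume $(1-p)\beta>p\alpha$, since otherwise no sensor is ever declared reliable. Let $f$ be the density of $e_i$, and put
\[
b=\frac1{\alpha^2}-\frac1{\beta^2},\qquad \delta^2=\frac2b\log\frac{(1-p)\beta}{p\alpha},\qquad \bar w=\frac1{\beta^2}+b\,\P(|e_1|<\delta).
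\]
The results depend on the noise only through
\begin{equation}\label{rho}
\rho=\frac{2b\delta f(\delta)}{\bar w}.
\end{equation}
Since $f$ is even and decreasing on $[0,\infty)$, we have $0<\rho<1$.

\subsection{The maximum likelihood solution}
For $Y=(h,y)$ let
\[
\ell_\alpha(\theta,Y)=\log\frac{1-p}\alpha-\frac{(y-h\cdot\theta)^2}{2\alpha^2},\qquad
\ell_\beta(\theta,Y)=\log\frac p\beta-\frac{(y-h\cdot\theta)^2}{2\beta^2}.
\]
Up to a constant, the normalized joint log-likelihood and its profile are
\begin{equation}\label{LN}
L_N(\theta,\omega)=\frac1N\sum_i\ell_{\omega_i}(\theta,Y_i),\qquad L_N(\theta)=\max_\omega L_N(\theta,\omega).
\end{equation}
Following \cite{FFR}, we call a maximizer $\tML$ of $L_N(\theta)$ the ML solution. It will turn out to be unique with high probability. The partial maximizers are
\[
\widehat\theta(\omega)=\Big(\sum_i\omega_i^{-2}h_ih_i^T\Big)^{-1}\sum_i\omega_i^{-2}h_iy_i,\qquad
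\widehat\omega_i(\theta)=\begin{cases}\alpha&\text{if }|y_i-h_i\cdot\theta|<\delta,\\ \beta&\text{otherwise.}\end{cases}
\]

\subsection{Iterative algorithms}
IML starts by declaring every sensor reliable, so that $\theta_0$ is the least squares estimate. It continues with
\[
\theta_{t+1}=\widehat\theta(\widehat\omega(\theta_t)).
\]
The likelihood increases strictly until the orbit stops. This happens after finitely many steps, at a point $\tIML$. Given the $h_i$, each residual $y_i-h_i\cdot\widehat\theta(\omega)$ is a linear form in $y$, so almost surely it differs from $\pm\delta$. Every fixed point is therefore, almost surely, a strict local maximum of $L_N$.

For the scalar model, \cite[Theorem 4.1]{FFR} shows that IA converges at all nodes to such a fixed point $\widehat\theta^{\mathrm{IA}}$. The hypotheses are that the consensus matrix is stochastic, symmetric and primitive with positive eigenvalues, and that the gains satisfy $1/t\le\gamma^{(t)}\to0$ and $\gamma^{(t)}\sim\gamma^{(t+1)}$.

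\section{Local and global maxima}\label{sec:res}
\subsection{The probability of success}
Our main result is the following. It is proved in Appendix \ref{appD}.

\begin{theorem}\label{thm:main}
In the Gaussian design there are $c,C>0$, depending only on $\rho$, such that for every $n\ge1$
\[
c\,e^{-Cn}\le\liminf_{N\to\infty}\P(\tIML=\tML)\le\limsup_{N\to\infty}\P(\tIML=\tML)\le C\,e^{-cn}.
\]
The same bounds hold if the iteration is started at $\theta_0=\theta^\star$.
\end{theorem}

In the scalar model the limit can be computed (Appendix \ref{appC}).

\begin{theorem}\label{thm:scalar}
In the scalar model, as $N\to\infty$,
\[
\P(\tIML=\tML)\to\sqrt{1-\rho}.
\]
Moreover, for each $k\ge1$, the probability that $L_N$ has exactly $k$ local maxima tends to $(1-\rho)\rho^{k-1}$.
\end{theorem}

We add three comments.
\begin{itemize}
\item The theorems concern exact optimization. By Theorem \ref{thm:limit} below, the competing maxima are $O_\P(1/N)$ apart, well below the statistical error.
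\item They apply to any distributed implementation of IML which computes the averages exactly between two classification steps.
\item For IA in the scalar model, the second part of Theorem \ref{thm:scalar} gives $\liminf\P(\widehat\theta^{\mathrm{IA}}=\tML)\ge1-\rho$, along any sequence of networks satisfying the hypotheses recalled above.
\end{itemize}

\subsection{The number of local maxima}\label{sec:gen}
We now allow general i.i.d.\ observations $Y_i$ and $m\ge2$ classes. Each $\ell_k(\theta,Y)$ is a concave polynomial of degree at most two in $\theta\in\R^n$, with integrable coefficients, and $L_N$ is defined by (\ref{LN}).

For given $(\theta,Y)$, rank the classes by the value of $\ell_k$, breaking ties by index. If $k$ is first and $k'$ is second, put
\[
g=\nabla\ell_k,\qquad \Delta=\ell_k-\ell_{k'},\qquad a=\nabla\ell_{k'}-\nabla\ell_k .
\]
Let $\Delta'$ be the gap between the first and third classes ($\Delta'=\infty$ if $m=2$). The gradient of the population objective $\E L_N$ is $\bar g(\theta)=\E g(\theta,Y)$. Fix a closed ball $U$ with center $\theta^\circ$, and a larger open ball $O$. We make the following assumptions.
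\begin{enumerate}
\item[(a)] On $O$, the gradients and Hessians of all $\ell_k$ have norm at most $H/2$, where $H=H(Y)\ge1$ has finite moments of all orders.
\item[(b)] For every $q\ge0$ we have $\E[H^q;\Delta(\theta,Y)\le\varepsilon H]\le C_q\varepsilon$ for all $\theta\in O$, $\varepsilon>0$.
\item[(c)] As $\theta\to\theta^\circ$ and $\varepsilon\to0$, we have $\P(\Delta'\le\varepsilon H)=o(\varepsilon)$, and $\varepsilon^{-1}$ times the law of $(\Delta/\varepsilon,a)$ converges vaguely on $[0,\infty)\times\R^n$ to $dt\,\nu(da)$. The measure $\nu$ is finite, symmetric, and has no atom at $0$.
\item[(d)] $|\E e^{\mathrm i\xi\cdot g(\theta^\circ,Y)}|<1$ for all $\xi\ne0$.
\item[(e)] $\theta^\circ$ is the only zero of $\bar g$ in $U$, and $B=A-\Gamma$ is positive definite. Here $A=-\E\nabla^2\ell_k$, with $k$ the best class at $\theta^\circ$, and $\Gamma=\frac12\int aa^T\nu(da)$.
\end{enumerate}
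Assumptions (b) and (c) say that the data have a regular density near the decision boundaries. Lemma \ref{lem:hess} shows that $-B$ is the Hessian of the population objective, so (e) is the usual nondegeneracy. Put
\[
J=A^{-1}\Gamma,\qquad \kappa=\frac1{\det(I-J)}.
\]
The matrix $J$ is the Jacobian at $\theta^\circ$ of the population version of the alternating iteration. Its eigenvalues lie in $[0,1)$. Let $\cS_N$ be the set of strict local maxima of $L_N$ in $U$.

\begin{theorem}\label{thm:count}
Assume {\rm(a)--(e)} and $J\ne0$. Then $|\cS_N|$ converges in distribution to a random variable $K\ge1$ with
\[
\E K=\kappa,\qquad \E K^{-1/2}\le e^{-\zeta},\qquad \zeta=\frac{(\tr J)^2}{240\log\kappa}.
\]
In particular, if $\lambda$ is the largest eigenvalue of $J$, then with probability at least $1-e^{-\zeta/2}-\kappa^{-1}$,
\[
\frac{1-\lambda}{240}\,\tr J\le\log K\le\frac2{1-\lambda}\,\tr J .
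\]
\end{theorem}

The bound on $\E K^{-1/2}$ is the substantial part. It shows that the exponential size of the mean is not an effect of rare samples, and it needs no assumption on the shape of $\nu$. The proof is in Appendix \ref{appB}.

\subsection{Limit behavior}
Let $\Pi=\{(t_j,a_j)\}$ be a Poisson process on $(0,\infty)\times\R^n$ with intensity $dt\,\nu(da)$, and let
\[
\Phi(u)=-\tfrac12u^TAu+\sum_j(a_j\cdot u-t_j)_+ .
\]
The hyperplane $a_j\cdot u=t_j$ is where one borderline observation changes label. Let $\cC$ be the set of local maxima $u$ of $\Phi$, each marked with its height $\Phi(u)$. It contains the origin. For $x\in\cS_N$ the corresponding empirical objects are
\begin{align*}
\Pi_N(x)&=\{(N\Delta(x,Y_i),a(x,Y_i)):i\le N\},\\
\cC_N(x)&=\{(N(x'-x),N^2[L_N(x')-L_N(x)]):x'\in\cS_N\}.
\end{align*}
To keep track of the starting point of an algorithm, let $w(Y)$ be a centered real statistic with $|w|\le H$, and put $W_N=N^{-1/2}\sum_iw(Y_i)$. Let $(G,W)$ be centered Gaussian with the covariance of $(g(\theta^\circ,Y),w(Y))$.

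\begin{theorem}\label{thm:limit}
Assume {\rm(a)--(e)}. Then $\cC$ is almost surely finite and, for all bounded continuous $\psi$ and $F$,
\[
\E\sum_{x\in\cS_N}\psi\big(\sqrt N(x-\theta^\circ),W_N\big)\,F\big(\Pi_N(x),\cC_N(x)\big)\to\kappa\;\E\psi(B^{-1}G,W)\;\E F(\Pi,\cC).
\]
\end{theorem}

This is weak convergence of finite measures, so the portmanteau theorem applies to it. The proof is in Appendix \ref{appA}.

\section{Examples}\label{sec:ex}
\textbf{Faulty sensors}: both models of Section \ref{sec:model} satisfy (a)--(e), with $\theta^\circ=\theta^\star$, any ball $U$, and $H=C(1+|h|^2+e^2)$. Indeed, with $r=y-h\cdot\theta$ we have $\Delta=\frac b2|r^2-\delta^2|$ and $a=\pm brh$. For small $\varepsilon$, the inequality $\Delta\le\varepsilon H$ forces $\big||r|-\delta\big|\le C\varepsilon(1+|h|^2)$. Conditioning on $h$ gives (b) and (c), where $\nu$ is $4f(\delta)/(b\delta)$ times the law of $\pm b\delta h$ with a fair sign. Hence
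\[
A=\bar wI,\qquad J=\rho I,\qquad\kappa=(1-\rho)^{-n}.
\]
Assumption (d) holds because $\xi\cdot g$ has a density. With $v=\theta-\theta^\star$,
\[
\bar g(\theta)=-\beta^{-2}v+b\,\E\Big[h\int_0^\delta r\big(f(h\cdot v+r)-f(h\cdot v-r)\big)dr\Big].
\]
This function is smooth, and $v\cdot\bar g(\theta)<0$ for $v\neq0$. This proves (e).

By the stationarity equation, every local maximum of $L_N$ is within distance $\beta^2b\delta\,\|(\sum_ih_ih_i^T)^{-1}\|\sum_i|h_i|$ of the least squares estimate. We fix $U$ so large that, with high probability, it contains all of them. All are strict, because each $L_N(\cdot,\omega)$ is strictly concave.

The simulations in \cite{FFR} use $\alpha=0.3$, $\beta=10$, $p=0.25$, for which (\ref{rho}) gives $\rho\approx0.047$. In the limit, about $4.7\%$ of the samples have several local maxima, and IML misses the ML solution on about $2.4\%$.

\medskip
\textbf{Clustering}: let $\theta=(c_1,\dots,c_m)$ with $c_k\in\R^d$, and $\ell_k=-\frac12|Y-c_k|^2$. Suppose that $Y$ has a continuous density $f$ which decays faster than any power. Let $\theta^\circ$ be a local minimum of the population $k$-means cost, with distinct centers, cells of positive masses $p_k$, and nonsingular Hessian. Take $U$ and $O$ small, and $H=C(1+|Y|)$.

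The difference $\ell_k-\ell_l$ is $|c_k-c_l|$ times the signed distance to a bisector. Integrating in the normal direction gives (b) and, by dominated convergence, (c). Triple ties do not contribute, since they form a null subset of each bisector. The measure $\nu$ is the sum over ordered pairs $(k,l)$ of the image, under $\nabla\ell_l-\nabla\ell_k$, of the surface measure with density $f/|c_k-c_l|$ on the common face. For $\xi\ne0$, the variable $\xi\cdot g$ has a density on some cell, which gives (d). Finally $A=\operatorname{diag}(p_kI_d)$, and $B$ is the Hessian computed in \cite{Pollard}.

Consider two centers and an equal mixture of $\mathsf N(\pm\mu\mathbf e_1,I_d)$ with $\mu>0$. Let $\phi$ be the standard normal density, $c=\E|Y\cdot\mathbf e_1|$, and $\theta^\circ=(c\mathbf e_1,-c\mathbf e_1)$. At the point $(0,z)$ of the bisector we have $a=\pm(c,-z;c,z)$. The nonzero eigenvalues of $J$ are therefore $2c\phi(\mu)$, once, and $2\phi(\mu)/c$, with multiplicity $d-1$. Both are less than one, because $2\phi(\mu)<c\le\sqrt{1+\mu^2}$. So for every fixed $\mu$, the limit count $K$ of Lloyd fixed points next to $\theta^\circ$ is $e^{\Theta(d)}$, outside an event of exponentially small probability in $d$.

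\section{Concluding remarks}\label{sec:concl}
With hard labels, more data bring the local maxima closer together but do not merge them. In the Gaussian design this is enough to make exact success of the alternating iteration exponentially unlikely in the dimension.

Several questions remain. We have not identified the exponent in Theorem \ref{thm:main}, and its proof uses the Gaussian law of the regressors. In particular, for $k$-means we count the fixed points but do not bound the success probability of Lloyd's method. For IA we have only a lower bound, and the true limit may depend on the graph. The regime in which $n$ is proportional to $N$ is not covered.

\appendix

\section{Proof of Theorem \ref{thm:limit}}\label{appA}
There are three steps.
\begin{enumerate}
\item We bound the expected number of local maxima in a ball of radius $1/N$.
\item We show that all local maxima lie within $O(1/N)$ of each other.
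\item We compute the limit in one such ball and integrate over its center.
\end{enumerate}
In this appendix constants may depend on the whole model, including $n$. An event is \emph{negligible} if its probability is $O(N^{-q})$ for every $q$, uniformly in $\theta$.

\subsection{Preliminaries}
Put $G_N(\theta)=\sum_ig(\theta,Y_i)$ and $\tilde g=g-\bar g$. Split the indices into two halves $I_1,I_2$.

A local maximum $x$ of $L_N$ maximizes the concave function $L_N(\cdot,\omega)$ for each labelling $\omega$ which is optimal at $x$. Hence $G_N(x)=0$. If $x$ is strict, it is the only maximizer of this function, so it is determined by its labelling.

If $\Delta(\theta,Y)>\varepsilon H$, the label of $Y$ is constant on $\Ball(\theta,\varepsilon)\cap O$. On that set, in every case,
\begin{equation}\label{bracket}
|g(\theta',Y)-g(\theta,Y)|\le\varepsilon H+H\ind\{\Delta(\theta,Y)\le\varepsilon H\}.
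\end{equation}
By (b), each moment of order $q\ge1$ of the right side is $O(\varepsilon)$. By (b) and (c), $\nu$ has all moments.

\begin{lemma}\label{lem:hess}
As $\theta,\theta'\to\theta^\circ$, we have $\bar g(\theta')-\bar g(\theta)=-B(\theta'-\theta)+o(|\theta'-\theta|)$.
\end{lemma}

\begin{proof}
Write $\theta'=\theta+\varepsilon u$, with $|u|=1$ and $u$ converging along a subsequence. With the labels frozen at $\theta$, the increment is $-\varepsilon Au+o(\varepsilon)$. A label can change only if $\Delta\le\varepsilon H$. By (b), observations with $H>M$ contribute $O(\varepsilon/M)$ to the correction. By (c), the remaining ones with $\Delta'\le\varepsilon H$ contribute $o(\varepsilon)$. For all others the label changes when $\Delta/\varepsilon<a\cdot u+O(\varepsilon M)$, and the gradient then changes by $a+O(\varepsilon M)$. Using (c) and letting $M\to\infty$, the correction divided by $\varepsilon$ tends to $\int a(a\cdot u)_+\nu(da)$. This equals $\Gamma u$ by symmetry.
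\end{proof}

Fix a small ball $U_0$ about $\theta^\circ$ on which $|\bar g(\theta')-\bar g(\theta)|\ge c|\theta'-\theta|$ and the covariance of $g$ is uniformly positive definite. By (e), $|\bar g(\theta)|\ge c|\theta-\theta^\circ|$ on a neighborhood of $U$. Let $Z(\theta)$ be the number of strict local maxima in $\Ball(\theta,1/N)$.

\begin{lemma}\label{lem:dec}
The moments of $Z(\theta)$ are bounded. If $\theta\in U_0$ and $X\ge0$ depends on one half of the sample only, then
\begin{equation}\label{dec}
\E[XZ(\theta)]\le CN^{-n/2}(\E X^2)^{1/2}.
\end{equation}
For $\theta$ in a neighborhood of $U$ and every $q$,
\begin{equation}\label{decay}
\E Z(\theta)\le C_qN^{-n/2}(1+\sqrt N|\theta-\theta^\circ|)^{-q}.
\end{equation}
\end{lemma}

\begin{proof}
Call $i$ active if $\Delta(\theta,Y_i)\le H_i/N$. Let $k$ be the number of active indices, and let $S$ be the sum of their $H_i$. By (b), $m^k$ and $S$ have bounded moments. Only active labels vary in the ball, so $Z\le m^k$. Outside a negligible event we have $N^{-1}\sum_iH_i\le C_0$. Then (\ref{bracket}) shows that
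\begin{equation}\label{small}
Z>0\quad\Longrightarrow\quad|G_N(\theta)|\le C_0+S.
\end{equation}

Condition on the half which determines $X$, on the active set, and on the active observations. Outside a negligible event, at least $N/3$ observations remain. They are i.i.d., and their scores have uniformly nondegenerate covariance and bounded third moments. By Esseen's inequality, the bound on $|G_N(\theta)|$ in (\ref{small}) has conditional probability at most $C(C_0+S)^nN^{-n/2}$. The Cauchy--Schwarz inequality now gives (\ref{dec}), and also disposes of the negligible events.

Let $S_l$ be the part of $S$ coming from $I_l$, and $M_l=C_0+S_l+|\sum_{I_l}\tilde g(\theta,Y_i)|$. The bound in (\ref{small}) implies $N|\bar g(\theta)|\le M_1+M_2$. Hence $X_1+X_2\ge1$, where $X_l=(2M_l/(N|\bar g(\theta)|))^q$. By Rosenthal's inequality, $(\E X_l^2)^{1/2}\le C_q(\sqrt N|\bar g(\theta)|)^{-q}$. For $\theta\in U_0$, apply (\ref{dec}) to $X_1$, $X_2$ and to the constant $1$. For $\theta\notin U_0$, use the Cauchy--Schwarz inequality with a larger $q$.
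\end{proof}

Fix a continuous probability density $\chi$ supported in the unit ball. For any numbers $F_x$,
\begin{equation}\label{smear}
\sum_{x\in\cS_N}F_x=N^n\int\sum_{x\in\cS_N}\chi(N(x-\theta))F_x\,d\theta .
\end{equation}
By (\ref{decay}), $\E|\cS_N|$ is bounded, and the event $\cS_N\not\subset U_0$ is negligible.

\subsection{Concentration of the local maxima}
For $x\in\cS_N$ define
\[
\Xi_N(x)=\sup_{\theta'\in U_0}\frac{|G_N(\theta')-N(\bar g(\theta')-\bar g(x))|}{(1+N|\theta'-x|)^{3/4}}.
\]

\begin{lemma}\label{lem:osc}
$\lim_{M\to\infty}\limsup_N\E\,|\{x\in\cS_N:\Xi_N(x)>M\}|=0$.
\end{lemma}

\begin{proof}
For $\theta\in U_0$ and $l=1,2$, put
\[
\Xi^l(\theta)=\sup_{\theta'\in U_0}(1+N|\theta'-\theta|)^{-3/4}\Big|\sum_{i\in I_l}\big(\tilde g(\theta',Y_i)-\tilde g(\theta,Y_i)\big)\Big|.
\]
For dyadic $1\le k\le CN$, cover $\Ball(\theta,k/N)\cap U_0$ by $Ck^{n/4}$ balls of radius $k^{3/4}/N$ with centers in that set. Bound the oscillation on each ball by (\ref{bracket}). The sum of these bounds over $i\in I_l$ has mean $O(k^{3/4})$. Its centered version, and the centered increment from $\theta$ to the center of the ball, have $q$th moment $O(k^{q/2})$ by Rosenthal's inequality. For $q>n+2$ and large $M$, therefore,
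\[
\P(\Xi^l(\theta)>M)\le C\sum_kk^{n/4}k^{q/2}(Mk^{3/4})^{-q}\le CM^{-q}.
\]
If $x\in\cS_N\cap U_0$ and $|x-\theta|\le1/N$, then $G_N(x)=0$ gives $\Xi_N(x)\le C(\Xi^1(\theta)+\Xi^2(\theta))$. Insert this in (\ref{smear}). Use (\ref{dec}) where $\sqrt N|\theta-\theta^\circ|\le M'$, and (\ref{decay}) elsewhere. Let $M\to\infty$ and then $M'\to\infty$.
\end{proof}

If $x,x'\in\cS_N\cap U_0$, then $cN|x'-x|\le\Xi_N(x)(1+N|x'-x|)^{3/4}$. Consequently
\begin{equation}\label{diam}
\lim_{R\to\infty}\limsup_N\E\,|\{x\in\cS_N:\cS_N\not\subset\Ball(x,R/N)\}|=0 .
\end{equation}

The limit has the corresponding property. By the strong law of large numbers, $r^{-2}\sum_j(ra_j\cdot u-t_j)_+\to\frac12u^T\Gamma u$ almost surely as $r\to\infty$. These functions are convex, so the convergence is locally uniform and extends to subgradients. Thus $\Phi(u)=-\frac12u^TBu+o(|u|^2)$, and the gradient of each piece of $\Phi$ through $u$ is $-Bu+o(|u|)$. It follows that $\cC$ is finite and that $\Phi$ attains its supremum.

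\subsection{The limit in one ball}
Let $\Pi^u$ be the configuration seen from $u$. In it, a point $(t,a)$ is replaced by $(t-a\cdot u,a)$ if $t>a\cdot u$, and by $(a\cdot u-t,-a)$ otherwise. Since $\nu$ is symmetric, this map preserves $dt\,\nu(da)$. So, for deterministic $u$, the configuration $\Pi^u$ has the law of $\Pi$.

\begin{lemma}\label{lem:loc}
Let $\theta_N=\theta^\circ+z/\sqrt N$. Let $F$ be a bounded continuous function of the configuration restricted to $Q_R$ and of the local maxima restricted to $\Ball(0,R)$. Let $\psi$ be bounded and continuous, and let $\phi_G$ be the density of $G$. Then
\begin{multline*}
N^{n/2}\,\E\Big[\psi(W_N)\sum_{x\in\cS_N}\chi(N(x-\theta_N))F(\Pi_N(x),\cC_N(x))\Big]\\
\to\det A\;\phi_G(Bz)\,\E[\psi(W)\mid G=Bz]\;\E F(\Pi,\cC).
\end{multline*}
\end{lemma}

\begin{proof}
Now call $i$ active if $\Delta(\theta_N,Y_i)\le(2R+2)H_i/N$. The active observations include all those which change label in $\Ball(\theta_N,(R+1)/N)$, and all those which enter the argument of $F$. By (b) and (c), the points $(t_i,a_i)=(N\Delta(\theta_N,Y_i),a(\theta_N,Y_i))$ in $Q_{R+1}$ converge in law to $\Pi\cap Q_{R+1}$.

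Let $\Omega_M$ be the event that there are at most $M$ active observations, each with $H_i\le M$ and $\Delta'>(2R+2)H_i/N$. Its complement is covered by two events of probability $O(1/M)+o(1)$, each depending on one half of the sample. By (\ref{dec}), restricting to $\Omega_M$ changes the left side by $O(M^{-1/2})+o(1)$.

Condition on the active set and its observations. On $\Omega_M$ the values $(t_i,a_i,g_i)$ are bounded. By passing to a subsequence and using Skorokhod's representation, we may treat them as convergent. The other observations are i.i.d., and their average Hessian is $-A+o(1)$ outside a negligible event. Put $s=G_N(\theta_N)$. On $\Ball(0,R+1)$, the function $N^2[L_N(\theta_N+u/N)-L_N(\theta_N)]$ is a maximum of finitely many quadratics. Their coefficients differ by $o(1)$ from those of the pieces of
\[
\Phi_s(u)=s\cdot u-\tfrac12u^TAu+\sum_j(a_j\cdot u-t_j)_+ .
\]
The candidate maxima are the points $A^{-1}(s+a_T)$. Such a point is a local maximum when $T$ is exactly the set of hyperplanes separating it from $0$. Only a bounded set of $s$ produces a candidate in the support of $\chi$. For almost every $s$ and almost every limit configuration, no candidate lies on a hyperplane, and no point lies on the boundary of a restriction used in $F$. At such data, the sum in the statement converges to its analogue for $\Phi_s$ along every convergent sequence of data.

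Next we need a local limit theorem. We use the classical Fourier argument \cite{Stone,Bre} to show that, weakly on bounded sets of $s$,
\begin{equation}\label{llt}
N^{n/2}\P(s\in ds,\ W_N\in dw)\to\phi_G(Bz)\,ds\;\P(W\in dw\mid G=Bz).
\end{equation}
Fix $\eta\in\R$. For an inactive observation and $\xi$ in a compact set,
\[
\big|\E\exp(\mathrm i\xi\cdot g+\mathrm i\eta w/\sqrt N)\big|\le1-c|\xi|^2+C/N .
\]
This follows from Taylor's formula near $\xi=0$, and from (d) elsewhere. The mean of $g$ is $-Bz/\sqrt N+o(N^{-1/2})$. Let $\varphi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the substitution $\xi\mapsto\xi/\sqrt N$, the central limit theorem and dominated convergence give
\[
N^{n/2}\E[\varphi(s)e^{\mathrm i\eta W_N}]\to\phi_G(Bz)\,\E[e^{\mathrm i\eta W}\mid G=Bz]\int\varphi .
\]
Apply this to $\varphi(s)=\varphi_0(s)e^{\mathrm i\xi\cdot s}$, where $\varphi_0(s)=\prod_k(\sin^2s_k+\sin^2(\sqrt2s_k))/s_k^2$ is everywhere positive. L\'evy's continuity theorem yields (\ref{llt}).

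It remains to integrate over $s$. On the cell indexed by $T$, substitute $s=Au-a_T$, which has Jacobian $\det A$. The cells partition $\R^n$, so
\[
\int\sum_{u\text{ local max of }\Phi_s}\chi(u)F(\Pi^u,\cC(\Pi^u))\,ds=\det A\int\chi(u)F(\Pi^u,\cC(\Pi^u))\,du .
\]
The right side is bounded, and its expectation is $\det A\;\E F(\Pi,\cC)$. Letting $M\to\infty$ completes the proof.
\end{proof}

\subsection{Conclusion}
By (\ref{diam}) and the definition of the topology, it suffices to treat $F$ as in Lemma \ref{lem:loc} and $\psi$ uniformly continuous. In (\ref{smear}) put $\theta=\theta^\circ+z/\sqrt N$. Then $\sqrt N(x-\theta^\circ)=z+o(1)$, and (\ref{decay}) permits dominated convergence. The limit is
\[
\det A\;\E F(\Pi,\cC)\int\phi_G(Bz)\,\E[\psi(z,W)\mid G=Bz]\,dz .
\]
Since $\det A/\det B=\kappa$, this is the expression in Theorem \ref{thm:limit}.

\section{Proof of Theorem \ref{thm:count}}\label{appB}
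\subsection{The limit law}
By the uniform law of large numbers, with high probability the maximum of $L_N$ over a small ball about $\theta^\circ$ is attained in the interior. By (b), all labellings which are optimal somewhere in that ball have Hessian close to $-A$. The maximum is therefore strict, and $\P(\cS_N\ne\emptyset)\to1$. Theorem \ref{thm:limit} with $F=\varphi(|\cC|)/|\cC|$ shows that $|\cS_N|$ converges in law to a variable $K$ with
\begin{equation}\label{law}
\E\varphi(K)=\kappa\,\E\frac{\varphi(|\cC|)}{|\cC|},\qquad\text{and so}\qquad\E\frac1{|\cC|}=\frac1\kappa,\qquad \E K=\kappa .
\end{equation}

From now on we change coordinates so that $A=I$. For a finite subset $T$ of $\Pi$ put $V(T)=\frac12|a_T|^2-t_T$. These values are almost surely distinct, and $\sup\Phi=\sup_TV(T)$. Let $\cE$ be the event that $V(T)<0$ for all $T\ne\emptyset$. It says that the origin is the global maximum of $\Phi$.

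The next identity is a mass transport principle in the sense of \cite{AL}.

\begin{lemma}\label{lem:mt}
For $F\ge0$, we have $\E\sum_{u\in\cC}F(\Pi,\Pi^u)=\E\sum_{u\in\cC}F(\Pi^u,\Pi)$.
\end{lemma}

\begin{proof}
A local maximum is a point $u=a_T$ such that $t_j<a_j\cdot u$ for $j\in T$, while $\Pi\setminus T$ has no point with $t\le a\cdot u$. Apply Mecke's formula to the sum over $T$. The last condition has probability $\exp(-\int(a\cdot u)_+d\nu)$, which is even in $u$. Given this condition, the remaining points are Poisson on $\{t>(a\cdot u)_+\}$. Seen from $u$, they are Poisson on $\{t>(-a\cdot u)_+\}$. On the points of $T$, the map $(t_j,a_j)\mapsto(a_j\cdot u-t_j,-a_j)$ is a measure preserving involution of the domain of integration, and it sends $u$ to $-u$. These substitutions exchange the two arguments of $F$.
\end{proof}

Exactly one $u\in\cC$ has $\Pi^u\in\cE$, and $|\cC|$ is the same seen from every local maximum. Taking $F(\Pi,\Pi')=\ind_\cE(\Pi')/|\cC(\Pi)|$ gives
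\begin{equation}\label{ballot}
\P(\cE)=\E|\cC|^{-1}=\det(I-J).
\end{equation}

\subsection{Perturbing the thresholds}
Put $s_j=|a_j|^2$, and note that $\int|a|^2d\nu=2\tr J$. Attach independent fair signs $\epsilon_j$ to the points of $\Pi$, and let
\[
\Pi'=\{(t'_j,a_j)\},\qquad t'_j=t_j+\epsilon_js_j/2 .
\]
Let $V'$ and $\cE'$ be defined like $V$ and $\cE$, with $t'$ in place of $t$. Let $\mathbb Q=\P(\cdot\mid\cE')$.

\begin{lemma}\label{lem:Q}
We have $\P(\cE')=1/\kappa$. Under $\mathbb Q$, the configuration $\Pi'$ has the law of $\Pi$ given $\cE$, and the signs are independent and fair given $\Pi'$. Under $\mathbb Q$, the number $|\cC(\Pi)|$ has the law of $K$.
\end{lemma}

\begin{proof}
Taking $T$ to be a singleton shows that $\cE$ excludes points with $t\le|a|^2/2$. This region has mass $\tr J$. Likewise $\cE'$ excludes points with $t'\le|a|^2/2$. These have $\epsilon=-1$ and $t\le|a|^2$, so their mass is again $\tr J$. On $\{t'>|a|^2/2\}$, the process $\Pi'$ has intensity $dt'\,\nu(da)$ and carries independent fair signs. With (\ref{ballot}), this proves the first two claims.

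Let $\pi(\Pi)=\P(\cE'\mid\Pi)$. If $u=a_T\in\cC$, a direct computation shows that the value of a set $T'$ in the configuration $\Pi^u$ is $V(T\triangle T')-V(T)$. The same holds for $V'$ after reversing the signs on $T$. So $\pi(\Pi^u)$ is the conditional probability that $T$ is the strict maximizer of $V'$. Hence $\sum_{u\in\cC}\pi(\Pi^u)\le1$. By Lemma \ref{lem:mt},
\[
\E\Big[\frac{\varphi(|\cC|)}{|\cC|}\sum_{u\in\cC}\pi(\Pi^u)\Big]=\E[\varphi(|\cC|)\pi(\Pi)].
\]
For $\varphi=1$ the right side is $1/\kappa=\E|\cC|^{-1}$, so the sum equals $1$ almost surely. For general $\varphi$, comparison with (\ref{law}) gives the last claim.
\end{proof}

\subsection{The negative moment}
Put $\Lambda=3\log\kappa/\tr J\ge3$, and define
\[
\vartheta(r)=\frac{(1-r/\Lambda)_+}{4\Lambda},\qquad X=\prod_j\big(1+\epsilon_j\vartheta(t_j/s_j)\big).
\]
Finitely many factors differ from one, and $\E[X\mid\Pi]=1$. Hence $\E_{\mathbb Q}[X/|\cC|]\le\kappa\E[X/|\cC|]=1$. By Lemma \ref{lem:Q} and the Cauchy--Schwarz inequality,
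\begin{equation}\label{CS}
\E K^{-1/2}\le(\E_{\mathbb Q}X^{-1})^{1/2}.
\end{equation}

Now average over the signs with $\Pi'$ fixed. Writing $\vartheta_\pm=\vartheta(r\pm\frac12)$, we get $\E_{\mathbb Q}[X^{-1}\mid\Pi']=\prod_jk(t'_j/s_j)$, where for $r>\frac12$
\[
k(r)=\frac12\Big(\frac1{1+\vartheta_-}+\frac1{1-\vartheta_+}\Big).
\]
Set $k=1$ on $(0,\frac12]$. For $r>\Lambda-\frac12$ we have $\vartheta_+=0$, so $k\le1$. For $\frac12<r\le\Lambda-\frac12$ we have $\vartheta_--\vartheta_+=\eta:=1/(4\Lambda^2)$ and $\vartheta_-\vartheta_+\le\eta/4$. There
\[
k(r)=\frac{1+\eta/2}{1+\eta-\vartheta_-\vartheta_+}\le\frac{1+\eta/2}{1+3\eta/4}\le1-\frac\eta5 .
\]
Under $\P$, the ratios $t_j/s_j$ form a Poisson process of rate $2\tr J$. Put $q=5/\eta=20\Lambda^2$. Jensen's inequality and Lemma \ref{lem:Q} give
\[
(\E_{\mathbb Q}X^{-1})^q\le\kappa\,\E\prod_jk(t_j/s_j)^q\le\kappa\exp\big(-2\tr J\,(\Lambda-1)(1-e^{-1})\big)\le\kappa^{-3/2}.
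\]
The last step uses $(\Lambda-1)\tr J\ge2\log\kappa$. Thus $\E_{\mathbb Q}X^{-1}\le e^{-2\zeta}$, and (\ref{CS}) gives $\E K^{-1/2}\le e^{-\zeta}$.

By Markov's inequality, $\P(K<e^\zeta)\le e^{-\zeta/2}$ and $\P(K>\kappa^2)\le\kappa^{-1}$. The final assertion follows from $\log\kappa\le\tr J/(1-\lambda)$.

\section{Proof of Theorem \ref{thm:scalar}}\label{appC}
In dimension one, the two halves of $\Phi$ are independent, and each has the law of the mirror image of the other. On $u>0$, the derivative $\Phi'$ is a compound Poisson process with negative drift. The local maxima are its returns to zero. By the strong Markov property, their number is $k\ge0$ with probability $(1-r)r^k$, for some $r<1$. Hence $\P(|\cC|=k)=k(1-r)^2r^{k-1}$. By (\ref{law}), $1-r=1/\kappa=1-\rho$ and $\P(K=k)=(1-\rho)\rho^{k-1}$.

By (\ref{ballot}) and independence, $\P(\Phi<0\text{ on }(0,\infty))=\sqrt{1-\rho}$. Therefore
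\begin{equation}\label{left}
\kappa\,\P(0\text{ is the leftmost and the highest point of }\cC)=\sqrt{1-\rho}.
\end{equation}
The same holds for the rightmost point.

Let $x$ be the leftmost local maximum of $L_N$, and suppose $x-\delta<\theta\le x$. We claim that
\[
\theta\le\widehat\theta(\widehat\omega(\theta))\le x .
\]
The function $L_N$ is nondecreasing on $(-\infty,x]$, and $L_N(\cdot,\widehat\omega(\theta))$ touches it from below at $\theta$. This gives the first inequality. A sensor labelled $\alpha$ at $\theta$ and $\beta$ at $x$ has $y_i<x$. A sensor labelled $\beta$ at $\theta$ and $\alpha$ at $x$ has $y_i\ge\theta+\delta>x$. Hence $\sum_i\widehat\omega_i(\theta)^{-2}(y_i-x)\le\sum_i\widehat\omega_i(x)^{-2}(y_i-x)=0$, which gives the second. So IML started in $(x-\delta,x]$ ends at $x$. The situation on the right is symmetric.

Apply Theorem \ref{thm:limit} with $w=y-\theta^\star$, so that $W_N=\sqrt N(\theta_0-\theta^\star)$. The centered Gaussian variable $W-B^{-1}G$ is nondegenerate, because $g$ is not a multiple of $w$. With high probability, then, $\theta_0$ lies outside the convex hull of $\cS_N$ and within $\delta$ of it. IML succeeds exactly when the nearest end of $\cS_N$ is the highest. Take $\psi(z,w)=\ind\{w<z\}$ and the event in (\ref{left}), and then their mirror images. Each side contributes $\frac12\sqrt{1-\rho}$.

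\section{Proof of Theorem \ref{thm:main}}\label{appD}
The upper bound rests on three observations.
\begin{enumerate}
\item However many steps it takes, the orbit of IML leaves a fixed fraction of the borderline sensors with the same label throughout.
\item The measurements of these sensors can be moved without changing the orbit.
\item At the global maximum none of them can be very close to the threshold, since changing that one label would increase the likelihood. This is the criterion behind Hartigan's method \cite{TV}.
\end{enumerate}
In this appendix constants depend only on $\rho$.

\subsection{Local coordinates}
Let $x$ be $\tML$ or $\tIML$, and let $r_i=y_i-h_i\cdot x$. Put
\[
\sigma=\frac{nb\delta}{N\bar w},\qquad\tau_i=\frac{\big||r_i|-\delta\big|}\sigma,\qquad\xi_i=\operatorname{sign}(r_i)\operatorname{sign}(|r_i|-\delta)\,h_i,\qquad v_t=\frac{\theta_t-x}\sigma .
\]
Let $T(v)$ be the set of sensors whose labels at $x+\sigma v$ and at $x$ differ. With high probability, for all $v$ with $\sigma|v|\le N^{-2/5}$,
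\[
\{i:\tau_i<\xi_i\cdot v\}\subset T(v)\subset\{i:\tau_i\le\xi_i\cdot v\}.
\]
Thus $\xi_{T(v)}/n$ is a subgradient at $v$ of the convex function
\[
\Psi(v)=\frac1n\sum_i(\xi_i\cdot v-\tau_i)_+ .
\]

On each window, $\{(\tau_i,\xi_i)\}$ is a rescaling of $\Pi_N(x)$ up to factors $1+o_\P(1)$. The corresponding rescaling of $\Pi$ is a Poisson process $\Pi_*$ of intensity $2\rho n\,d\tau\,\gamma_n(d\xi)$. By Theorem \ref{thm:limit}, for every closed set $\mathcal F$ of configurations,
\begin{equation}\label{transfer}
\limsup_N\P(\{(\tau_i,\xi_i)\}\in\mathcal F)\le(1-\rho)^{-n}\,\P(\Pi_*\in\mathcal F).
\end{equation}

\subsection{Two properties of the Poisson configuration}
For each $r\ge1$ fix a $1$-net of $\Ball(0,4r)$ with at most $(9r)^n$ points.

\begin{lemma}\label{lem:good}
For every sufficiently large $r_*$ there is $C_2$ such that, for all $n$, the process $\Pi_*$ has the following properties with probability at least $1-(1-\rho)^ne^{-n}$.
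\begin{enumerate}
\item[\rm(i)] For $r=r_*,2r_*,4r_*,\dots$ and all $z$ in the corresponding net, $|\Psi(z)-\frac\rho2|z|^2|<r^{7/4}$.
\item[\rm(ii)] For all distinct $T,T'$ in $\cT=\{T:\tau_T\le2nr_*^2\}$,
\[
C_2^{-1}n|T\triangle T'|<|\xi_T-\xi_{T'}|^2<C_2n|T\triangle T'|.
\]
\end{enumerate}
For any configuration, {\rm(i)} at a given $r$ implies that $|g-\rho v|\le C_1r^{7/8}$ whenever $|v|\le r$ and $g\in\partial\Psi(v)$. The constant $C_1$ is absolute.
\end{lemma}

\begin{proof}
We have $\E\Psi(z)=\frac\rho2|z|^2$. Let $X=n\Psi(z)/r$ with $|z|\le4r$. The exponential formula for Poisson sums gives $\log\E e^{s(X-\E X)}\le Cnrs^2$ for $|s|\le1$. Hence $\P(|X-\E X|\ge nr^{3/4})\le2e^{-cn\sqrt r}$. Summing over the nets proves (i) when $r_*$ is large.

Part (ii) is the argument of Johnson and Lindenstrauss \cite{JL}. By Mecke's formula,
\[
\E|\cT|=\sum_k\frac{(2\rho n)^k(2nr_*^2)^k}{(k!)^2}\le e^{4r_*n}.
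\]
So $|\cT|\le e^{Cn}$ outside an event of the required size. The family $\cT$ depends only on the $\tau_i$. Given these, $|\xi_T-\xi_{T'}|^2/|T\triangle T'|$ is chi-square with $n$ degrees of freedom. It falls outside $(n/C_2,C_2n)$ with probability at most $2e^{-C'n}$, where $C'\to\infty$ as $C_2\to\infty$. A union bound gives (ii).

For the last claim, every $v\in\Ball(0,2r+2)$ lies in the convex hull of the net points within distance $3$ of it. So $\Psi(v)\le\frac\rho2|v|^2+Cr^{7/4}$. For $|v|\le2r$ and a net point $z$ within distance $1$, the inequality $\Psi(v)\ge2\Psi(z)-\Psi(2z-v)$ gives the matching lower bound. If $|v|\le r$ and $|u|=r^{7/8}$, then
\[
g\cdot u\le\Psi(v+u)-\Psi(v)\le\rho\,v\cdot u+Cr^{7/4}.
\]
Choose $u$ parallel to $g-\rho v$.
\end{proof}

Put $\lambda=(1+\rho)/2$ and $C_3=2C_1+1$. We fix $r_*$ so large that, in addition,
\begin{equation}\label{rstar}
2C_3r_*^{-1/8}\le\min\{1-\rho,\ \rho(1-\lambda^{1/8})\}.
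\end{equation}

\subsection{The shape of the orbit}
Define the convex set
\[
\cK=\{\xi\in\R^n:\xi\cdot v_t\le\tfrac18\text{ for all }t\ge0\}.
\]
A sensor with $\xi_i\in\cK$ and $\tau_i>\frac18$ is not reached by the orbit.

\begin{proposition}\label{prop:orbit}
Take $x=\tML$. There is $c_0>0$ such that, with probability at least $1-e^{-n}-o(1)$, the orbit stays within $N^{-2/5}$ of $x$ and $\gamma_n(\cK)\ge c_0$.
\end{proposition}

\begin{proof}
\emph{One step.} Both $x$ and $\theta_0$ are $\theta^\star+O_\P(N^{-1/2})$. Let $\widehat A(\theta)=N^{-1}\sum_i\widehat\omega_i(\theta)^{-2}h_ih_i^T$. By (b), $\widehat A(\theta)=\bar wI+O_\P(N^{-2/5})$ uniformly on $\Ball(x,N^{-2/5})$. One step of IML sends $\theta$ to $\theta+\widehat A(\theta)^{-1}G_N(\theta)/N$. Write it as $v\mapsto v^+$ in local coordinates. Lemma \ref{lem:osc} and the smoothness of $\bar g$ give, uniformly on that ball,
\[
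|v^+-\rho v|\le O_\P(1)\,(1+|v|)^{3/4}.
\]
For large $R$, the right side is at most $|v|^{7/8}$ for all $|v|\ge R$, with probability as close to one as we wish.

For $|v|\le R$ we use $G_N(x)=0$. The point $v^+$ depends on $v$ only through $T(v)$, and uniformly in $v$
\begin{equation}\label{step}
v^+=\frac1{\sigma N}\widehat A(x+\sigma v)^{-1}\sum_{i\in T(v)}b|r_i|\xi_i=\frac{\xi_{T(v)}}n+o_\P(1).
\end{equation}
Properties (ii) and (i) for $r\le2R$ define an open set of configurations. By (\ref{transfer}), they hold with probability at least $1-e^{-n}-o(1)$. We may let $R$ grow slowly with $N$. On the resulting event, (ii) holds and
\begin{equation}\label{contract}
|v^+-\rho v|\le C_3\max(|v|,r_*)^{7/8}\qquad\text{whenever }\sigma|v|\le N^{-2/5}.
\end{equation}
By (\ref{rstar}), $|v^+|\le\lambda\max(|v|,r_*)$. So the orbit stays in the range of (\ref{contract}), enters $\Ball(0,r_*)$ at some time $t_0$, and remains there.

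\emph{Before $t_0$ the orbit is almost straight.} For $t<t_0$ let $\hat v_t=v_t/|v_t|$. By (\ref{contract}), consecutive directions differ by at most $2C_3|v_t|^{-1/8}/\rho$. The norms $|v_t|$ exceed $r_*$ and shrink at least by the factor $\lambda$ at each step. By (\ref{rstar}), the path $(\hat v_t)$ has length at most $1$. In particular $\hat v_t\cdot\hat v_0\ge\frac12$.

\emph{After $t_0$ the orbit is H\"older in the likelihood gained.} Each step increases $L_N$ by at least $\frac12(\theta_{t+1}-\theta_t)^T\widehat A(\theta_t)(\theta_{t+1}-\theta_t)$. On the other hand,
\[
L_N(x)-\tfrac12(\theta-x)^T\widehat A(x)(\theta-x)\le L_N(\theta)\le L_N(x).
\]
Therefore $\sum_{t\ge t_0}|v_{t+1}-v_t|^2\le2r_*^2$. For $t\ge t_0$, the set $T_t=T(v_t)$ belongs to $\cT$, because $\tau_{T_t}\le\xi_{T_t}\cdot v_t\le2nr_*^2$. By (ii) and (\ref{step}), for $t,t'\ge t_0$,
\[
\frac{|T_t\triangle T_{t'}|}{2C_2n}\le|v_{t+1}-v_{t'+1}|^2\le\frac{2C_2|T_t\triangle T_{t'}|}n .
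\]
The triangle inequality for $|T\triangle T'|$ now gives, for $t_0<t<t'$,
\[
|v_{t'}-v_t|^2\le4C_2^2\sum_{s=t}^{t'-1}|v_{s+1}-v_s|^2 .
\]
Group the times according to the value of the partial sums on the right. It follows that the finite set $\mathcal V=\{\hat v_t:t<t_0\}\cup\{v_t:t\ge t_0\}\subset\Ball(0,r_*)$ has an $\varepsilon$-net of at most $C/\varepsilon^2$ points, for every $\varepsilon\le r_*$. This bound involves neither $n$ nor the number of steps.

\emph{The Gaussian measure of $\cK$.} We use Talagrand's chaining bound for small balls; see \cite[Chapter 7]{Ledoux}. For $k\ge0$ take a $2^{-k}r_*$-net of $\mathcal V$ with at most $C4^k$ points. Link each of its points to a nearest point of the previous net, or to $0$ if $k=0$. Links of level $k$ have length at most $2^{1-k}r_*$. Put $\varepsilon_0=1/(32r_*)$, and require $|\xi\cdot z|\le\varepsilon_02^{-k/2}/4$ for every link $z$ of level $k$. These conditions imply that $\xi$ lies in
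\[
\mathcal D=\{\xi:|\xi\cdot z|\le\varepsilon_0\text{ for all }z\in\mathcal V\}.
\]
By \v Sid\'ak's inequality,
\[
\gamma_n(\mathcal D)\ge\prod_{k\ge0}\gamma_1\big([-c2^{k/2},c2^{k/2}]\big)^{C4^k}\ge c'>0 .
\]
Let $u=\hat v_0/(16r_*)$, or $u=0$ if $t_0=0$. For $\xi\in\mathcal D-u$ we have $\xi\cdot\hat v_t\le0$ when $t<t_0$, and $\xi\cdot v_t\le\varepsilon_0+\frac1{16}\le\frac18$ when $t\ge t_0$. So $\mathcal D-u\subset\cK$. As $\mathcal D$ is symmetric,
\[
\gamma_n(\mathcal D-u)=e^{-|u|^2/2}\int_{\mathcal D}\cosh(u\cdot\xi)\,d\gamma_n\ge e^{-1/2}c' .
\]
We take this last number as $c_0$.
\end{proof}

\subsection{Moving the untouched measurements}
In this subsection $x=\tIML$, so all definitions refer to the output of the algorithm. For $\Lambda\ge1$ let
\[
\cW=\{i:\ \xi_i\in\cK,\ \ n/2<|\xi_i|^2<2n,\ \ \tfrac18<\tau_i<\tfrac18+\Lambda\}.
\]
Let $I_\alpha$ consist of the first $n$ sensors with $|e_i|<\delta/2$, and $I_\beta$ of the first $n$ with $|e_i|>2\delta$. They will be used to compensate.

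Keep all $h_i$ fixed. Choose new values $\tau'_i\in(\frac18,\frac18+\Lambda)$ for $i\in\cW$, and shift each such $y_i$ accordingly, on the same side of the same threshold. Then, for each label $k\in\{\alpha,\beta\}$, shift the measurements in $I_k$ so that $\sum h_iy_i$, taken over $I_k$ and the members of $\cW$ with label $k$, is unchanged. There is almost surely exactly one way to do this. The data sets so obtained form an affine image of a cube, which we call the \emph{cell} of the original data.

Call the data \emph{regular} if the following hold throughout their cell:
\begin{itemize}
\item the sets $I_\alpha$ and $I_\beta$ stay the same, and their members have $\tau_i>\frac18+\Lambda$;
\item at every point of the original orbit, the members of $I_k$ have label $k$, and the members of $\cW$ have their original final label;
\item the density $\prod_if(e_i)$ varies by a factor of at most $2$.
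\end{itemize}

\begin{lemma}\label{lem:move}
For every $M$,
\[
\P\big(\text{the data are regular},\ |\cW|\ge M,\ \min_{i\in\cW}\tau_i\ge\tfrac15\big)\le2\Big(1-\frac3{40\Lambda}\Big)^M .
\]
\end{lemma}

\begin{proof}
On the cell of regular data, $\sum_ih_iy_i$ is constant. So $\theta_0$ is constant, for either choice of starting point. If $\theta_t$ is constant on the cell, then so are its labels and the sums $\sum h_iy_i$ over each label. Hence $\theta_{t+1}$ is constant. The whole orbit, and with it $\cK$ and $\cW$, is thus constant on the cell. Every point of the cell is regular and has the same cell, so these cells partition the regular data.

Fix the $h_i$, the sets $\cW,I_\alpha,I_\beta$, and the labels in $\cW$. Make a linear change of variables which replaces the measurements in $I_\alpha$ and $I_\beta$ by the two conserved sums. The cells become cubes parallel to the coordinates $(y_i)_{i\in\cW}$. In each cube, the condition $\min\tau_i\ge\frac15$ occupies the fraction $(1-\frac3{40\Lambda})^{|\cW|}$ of the volume. Fubini's theorem and the bound on the density finish the proof.
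\end{proof}

\subsection{The upper bound}
It suffices to treat $n$ so large that $\gamma_n\{n/2<|\xi|^2<2n\}\ge1-c_0/8$. We work on the event $\tIML=\tML$, on which the two choices of $x$ agree. We intersect it with the event of Proposition \ref{prop:orbit}, and check the three conditions of Lemma \ref{lem:move}.

By (\ref{transfer}), $|\cW|=O_\P(1)$. The data of the compensating sensors converge in total variation to a fixed law with a density. All shifts are therefore $O_\P(\sigma)$. The orbit converges uniformly to $\theta^\star$, and $f$ is positive and continuous. So the data are regular outside an event of vanishing probability.

For $i\in\cW$, keep the labels at $x$ except that of sensor $i$, and evaluate the likelihood at $x+\sigma v$ with $v=\xi_i/n$. This gives
\[
0\ge\frac{N[L_N(x+\sigma v)-L_N(x)]}{\sigma b\delta}\ge\xi_i\cdot v-\tau_i-\frac n2|v|^2-o_\P(1)=\frac{|\xi_i|^2}{2n}-\tau_i-o_\P(1).
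\]
So $\min_\cW\tau_i\ge\frac15$ outside an event of vanishing probability.

It remains to bound $|\cW|$ from below. For fixed $n$, there are finitely many open convex sets $\cK_1,\dots,\cK_L$, each of Gaussian measure at least $3c_0/4$, such that every closed convex set of measure at least $c_0$ contains one of them. To see this, intersect with a large ball and apply Blaschke's selection theorem: a compact subset of the interior of a convex body is contained in all nearby convex bodies. For each $l$, the number of points of $\Pi_*$ with
\[
\xi\in\cK_l,\qquad n/2<|\xi|^2<2n,\qquad\tfrac18<\tau<\tfrac18+\Lambda
\]
is Poisson with mean at least $\frac54\rho c_0n\Lambda$. By (\ref{transfer}), all the corresponding empirical counts are at least $M=\rho c_0n\Lambda$, outside an event whose limiting probability $\varepsilon(\Lambda)$ tends to $0$ as $\Lambda\to\infty$. Since $\cK$ contains some $\cK_l$, we then have $|\cW|\ge M$.

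Lemma \ref{lem:move} now yields
\[
\limsup_N\P(\tIML=\tML)\le e^{-n}+\varepsilon(\Lambda)+2\exp\big(-\tfrac3{40}\rho c_0n\big).
\]
Letting $\Lambda\to\infty$ proves the upper bound.

\subsection{The lower bound}
IML succeeds whenever $L_N$ has a single local maximum. By (\ref{law}), it is enough to bound $\P(|\cC|=1)$ from below. Consider the event that $\Pi_*$ satisfies
\[
\frac1n\sum_j(\xi_j\cdot v)\ind\{\tau_j<\xi_j\cdot v\}<|v|^2\ \text{ for all }|v|>r_*,\qquad|\xi_T|^2\le C_2n|T|\ \text{ for all }T\in\cT .
\]
By Lemma \ref{lem:good} and (\ref{rstar}), it has probability at least $\frac12$. It is preserved when points are deleted. So, with probability at least $\frac12e^{-2\rho C_2n}$, it holds and there is no point with $\tau_j\le C_2$.

In that case, let $v=\xi_T/n$ be a local maximum, where $T=\{j:\tau_j<\xi_j\cdot v\}$. The first inequality forces $|v|\le r_*$. Then $\tau_T\le\xi_T\cdot v\le nr_*^2$, so $T\in\cT$ and $\tau_T\le|\xi_T|^2/n\le C_2|T|$. Since every $\tau_j$ exceeds $C_2$, the set $T$ is empty. Thus $\P(|\cC|=1)\ge\frac12e^{-2\rho C_2n}$, and Theorem \ref{thm:main} is proved.

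\end{document}
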